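# SCOUT: Adaptive Sampling of Cuts for Query-Efficient Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized distributionally robust optimization (DRO) with $n$ smooth convex losses and an arbitrary closed, convex uncertainty set. With primal and dual condition numbers $\kappa$ and $\delta$, the guarantee for DRAGO is of order at least $(n+\kappa+n\sqrt\delta)\ln(1/\varepsilon)$ queries to individual losses. We show that $\tilde O\big((n+\sqrt{n\kappa}+n^{3/4}\sqrt\delta)\ln(1/\varepsilon)\big)$ queries suffice. Hence for $\delta\le\sqrt n$, DRO over any uncertainty set costs no more queries than empirical risk minimization, up to logarithms. The improvement concerns queries only, and the general method is not computationally efficient. For spectral risks, a method that only solves convex programs reduces the last term to $\sqrt{n\delta}$.

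## 1 Introduction

A model fitted to one distribution is often used on another. DRO guards against this by letting an adversary reweight the training losses $\ell_1,\dots,\ell_n$ within a set $\mathcal Q$ of probability vectors. The penalized problem is

$$\min_{w\in\mathcal W}\max_{q\in\mathcal Q}\Big[\mathcal L(w,q):=\sum_{i=1}^n q_i\ell_i(w)-\nu D(q\Vert\mathbf 1/n)+\frac\mu2\|w\|^2\Big],\tag{1}$$

where $D$ is a 1-strongly convex divergence. For $G$-Lipschitz, $L$-smooth losses, define

$$\kappa=\frac L\mu,\qquad \delta=\frac{nG^2}{\mu\nu},\qquad \kappa_{\mathcal Q}=n\max_{q\in\mathcal Q}\|q\|_\infty .$$

The usual $\chi^2$ penalty $\nu_0n\|q-\mathbf 1/n\|^2$ gives $\delta=G^2/(2\mu\nu_0)$, which does not grow with $n$. A *query* returns one pair $(\ell_i(w),\nabla\ell_i(w))$, and a *pass* is $n$ queries.

Mehta, Diakonikolas and Harchaoui [1] proved that their method DRAGO converges linearly for every $\mathcal Q$ and every $\nu>0$. At batch size one, which minimizes its query count, their main theorem gives

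$$O\big((n+\kappa_{\mathcal Q}\kappa+n\sqrt\delta)\ln(1/\varepsilon)\big)\tag{2}$$

queries. The last term amounts to $\sqrt\delta$ passes, however large the dataset is. The difficulty is that $\mathcal Q$ couples the weights, so the correct weight of one loss can depend on all the others.

Later work refines the dependence on the constants of individual losses and gains further when the dual problem is separable [2]. Accelerated prox-linear methods remove $\delta$ but take $\sqrt\kappa$ passes [3]. We ask whether, for a general $\mathcal Q$ and large $n$, the number of passes must grow polynomially with a condition number at all.

**Contributions.** It need not. Our method, SCOUT, solves (1) with

$$\tilde O\big((n+\sqrt{n\kappa}+n^{3/4}\sqrt\delta)\ln(1/\varepsilon)\big)\tag{3}$$

expected queries. Compared with (2), this removes $\kappa_{\mathcal Q}$, accelerates the primal term, and divides the dual term by $n^{1/4}$.

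For $\delta\le\sqrt n+\kappa/\sqrt n$, the bound is $\tilde O((n+\sqrt{n\kappa})\ln(1/\varepsilon))$. This is optimal up to logarithms, since $\mathcal Q=\{\mathbf 1/n\}$ already requires $\Omega(n+\sqrt{n\kappa})$ queries in high dimension [4]. To our knowledge, (3) is the first guarantee for general $\mathcal Q$ with polylogarithmically many passes while both condition numbers grow polynomially in $n$.

| Method | Uncertainty set | Queries, divided by $\ln(1/\varepsilon)$ (Big-$\tilde O$) |
|---|---|---|
| Accelerated gradient | any | $n\sqrt{1+\kappa+\delta}$ |
| Accelerated prox-linear [3] | any | $n\sqrt{1+\kappa}$ |
| Prospect [5], for $\delta\lesssim1$ | spectral | $n+\kappa_{\mathcal Q}\kappa$ |
| DRAGO [1] | any | $n+\kappa_{\mathcal Q}\kappa+n\sqrt\delta$ |
| **Theorem 2** | any | $n+\sqrt{n\kappa}+n^{3/4}\sqrt\delta$ |
| **Proposition 3** | spectral | $n+\sqrt{n\kappa}+\sqrt{n\delta}$ |

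*Table 1: Query bounds of linearly convergent DRO methods. Appendix A gives further comparisons.*

## 2 The SCOUT Algorithm

SCOUT stores affine lower bounds on the losses and searches for losses that they underestimate. We first describe the search when a prior on the instance is available. The minimax theorem then removes the prior.

**Notation & Terminology.** Norms are Euclidean and $\ell=(\ell_1,\dots,\ell_n)$. Let

$$h(l)=\max_{q\in\mathcal Q}\{q^\top l-\nu D(q\Vert\mathbf 1/n)\},\qquad F(w)=h(\ell(w))+\varphi(w),$$

where $\varphi(w)=\frac\mu2\|w-y\|^2$. We allow any known center $y$. The function $h$ is convex, nondecreasing and $(1/\nu)$-smooth, and $\nabla h(l)$ is the maximizer.

Write $w_\star$ for the minimizer of $F$ on $\mathcal W$, $\ell_\star=\ell(w_\star)$ and $q_\star=\nabla h(\ell_\star)$. The algorithm knows everything except the losses. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides powers of $\log(2+n+\kappa+\delta)$.

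**Algorithm Description.** The core task is *localization*. We are given $w_0\in\mathcal W$ and $R\ge\|w_0-w_\star\|$, and must return a point of $\mathcal W$ within $R/8$ of $w_\star$ with probability at least $4/5$. We solve it when $\kappa\le n$ and $\delta\le\sqrt n$. SCOUT handles the general case by restarts and an accelerated proximal-point loop (Appendix B.3.5).

Rescaling leaves $\kappa$ and $\delta$ unchanged, so assume

$$\mu=R=1,\qquad L\le n,\qquad G^2/\nu\le n^{-1/2}.$$

Query all losses at $w_0$. Let $\mathcal B=\{w\in\mathcal W:\|w-w_0\|\le1\}$. Let $\mathcal C$ be the class of instances that satisfy Assumption 1 below, agree with these answers, and have $w_\star\in\mathcal B$.

*Cuts.* The tangents at $w_0$ are the initial cuts. To obtain a cut of $\ell_i$ at $x\in\mathcal B$, we query the nearest point of a finite net of $\mathcal B$. We then round the resulting tangent downward to a member $c$ of a finite family of affine functions. With $\zeta=10^{-5}$, we require

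$$\begin{gathered}c\le\ell_i\text{ on }\mathcal B,\qquad \|\nabla c\|\le G,\qquad c(x)\ge\ell_i(x)-\zeta,\\ \|\nabla c-\nabla c'\|^2\le2n\,\big(c(x)-c'(x)+\zeta\big)\quad\text{for every other cut }c'\text{ of }\ell_i .\end{gathered}\tag{4}$$

Exact tangents satisfy (4) with $\zeta=0$, and the possible tangents lie in a compact set. So (4) holds throughout $\mathcal C$ once both nets are fine enough. We also take the mesh of the net of $\mathcal B$ to be at most $1/40$.

*The game.* For a large absolute constant $C_0$, set

$$K=\lceil\log_2n\rceil+40,\qquad N=\lceil C_0K^{24}n\rceil,\qquad A=1280\,KG/\nu .$$

There are finitely many decision trees that request at most $KN$ cuts and output a net point. A tree *wins* on an instance if its output is within $1/8$ of $w_\star$. Identifying instances with the same winning trees gives a finite zero-sum game. To localize, SCOUT draws a tree from an optimal mixed strategy and runs it.

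*Search under a prior.* To bound the value of the game, we need a good response to every finitely supported prior on $\mathcal C$. Let $\mathcal F_t$ be the history before step $t$, with conditional expectation $\mathbb E_t$ and conditional probability $\mathbb P_t$. Define:

- $x_t=\mathbb E_t[w_\star]$, the query point;
- $m_{t,i}$, the maximum of the stored cuts of $\ell_i$;
- $c_{t,i}$, the cut that a query of $\ell_i$ at $x_t$ would return;
- $r_{t,i}=(c_{t,i}(x_t)-m_{t,i}(x_t))_+\in[0,2G]$, the residual that this cut would reveal;
- $\hat q_{t,i}=\mathbb E_t[\min\{q_{\star,i},A\}\mid c_{t,i}]$, the truncated weight that it would predict.

A *scale* is a triple $(a,b,p)=(2^{-j}A,\ 2^{1-j'}G,\ 2^{-j''})$ with $j,j',j''\in[K]$. Its candidate set is

$$S_t(a,b,p)=\big\{i:\ p\le\mathbb P_t(\hat q_{t,i}\ge a,\ r_{t,i}\ge b)\le2p\big\}.$$

> **Algorithm 1: Search under a prior.**
> For $U=2n,\,n,\,n/2,\dots$, as long as $U\ge10^{-3}$, run one *stage*. At its start, set $\bar q$ to the posterior mean of $q_\star$. Then repeat the following at most $N$ times.
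>
> 1. **Weighted step.** If $\sum_i\bar q_i\,\mathbb E_t[r_{t,i}]\ge U/16$, draw $i_t=i$ with probability $(\bar q_i+1/n)/2$.
> 2. **Search step.** Otherwise, if some scale has $abp\,|S_t(a,b,p)|\ge U/(32K^3)$, take the first such scale and draw $i_t$ uniformly from $S_t(a,b,p)$.
> 3. If neither case applies, end the stage. Otherwise obtain and store $c_{t,i_t}$, and update the posterior.
>
> Return the net point nearest to the final $x_t$.

**Computational Complexity.** One localization makes at most $n+KN=O(n\log^{25}(2n))$ queries. We have not optimized this exponent. The sizes of the nets do not affect the query count, but they make the game very large. We claim no useful bound on the work between queries, and do not improve the arithmetic cost stated in [1].

## 3 Theoretical Analysis

**Convergence Analysis.** We work in the setting of [1].

**Assumption 1.** The set $\mathcal W\subseteq\mathbb R^d$ is closed and convex. Each $\ell_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, with $\|\nabla\ell_i\|\le G$ on $\mathcal W$. The set $\mathcal Q$ is a closed, convex subset of the simplex containing $\mathbf 1/n$. The penalty $D(\cdot\Vert\mathbf 1/n)$ is closed and 1-strongly convex, and $G,\mu,\nu>0$.

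**Theorem 2.** *Under Assumption 1, for any $w_0\in\mathcal W$ and $\varepsilon\in(0,1/2)$, SCOUT almost surely returns $\hat w\in\mathcal W$ with*

$$F(\hat w)-F(w_\star)\le\varepsilon\,\big(F(w_0)-F(w_\star)\big).$$

*Its expected number of queries is*

$$\tilde O\left(\left[n+\sqrt{\frac{nL}\mu}+n^{3/4}\sqrt{\frac{nG^2}{\mu\nu}}\right]\ln\frac1\varepsilon\right),$$

*where the hidden factors do not depend on $d$, $\mathcal Q$ or $\varepsilon$.*

This also controls the primal-dual gap used in [1]. One more pass gives $\hat q=\nabla h(\ell(\hat w))$, and smoothness of $h$ yields

$$\mathcal L(\hat w,q_\star)-\mathcal L(w_\star,\hat q)\le(1+\delta)\big(F(\hat w)-F(w_\star)\big).$$

For spectral risks the game can be avoided and the rate is better.

**Proposition 3.** *Suppose in addition that $\mathcal Q$ is the convex hull of the permutations of a probability vector, and that $D(q\Vert\mathbf 1/n)=\sum_if(q_i)$ with $f$ strictly convex. Then the guarantee of Theorem 2 holds with $\tilde O((n+\sqrt{n\kappa}+\sqrt{n\delta})\ln(1/\varepsilon))$ expected queries, by a method that only solves explicit convex programs between queries.*

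The proof of Theorem 2 tracks the *slack* and the posterior variance,

$$\Psi_t=\mathbb E_t\big[q_\star^\top(\ell_\star-m_t(x_t))\big],\qquad V_t=\mathbb E_t\|w_\star-x_t\|^2 .$$

The main point is to show that there are few search steps. Suppose instead that they keep finding indices with both a large weight and a large residual. Each such discovery is spread over many candidates, so the discovered indices fit inside a sparse random set.

Using this set, we draw a second instance from the prior whose weights $q'$ fall on the residuals of the first. The two instances share $\mathcal Q$ and $D$, so $q'$ is feasible for the first one. With too many discoveries, $q'$ would beat $q_\star$ in expectation, which is impossible.

Two effects could cancel this gain. The instances could correlate negatively through other indices, which Lemma 4 rules out. The weights $q'$ could also correlate negatively with the linear part of the losses. Lemma 5 rules this out by making $q'$ independent of a noisy copy of $w_\star$. This step is the reason for the condition $\delta\le\sqrt n$.

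## 4 Conclusion

For $\delta\le\sqrt n$, coupling the weights through an arbitrary convex set costs only logarithmic factors in queries. In general, the dual term in the bound for DRAGO can be divided by $n^{1/4}$. We do not know whether $n^{3/4}\sqrt\delta$ can be lowered to $\sqrt{n\delta}$ for all uncertainty sets, or whether (3) is attainable in polynomial time.

# Appendix

## A Comparisons to Existing Literature

**Distributionally robust optimization.** The prox-linear bound $n\sqrt{1+\kappa}$ of [3] also holds for $\nu=0$. For large $\kappa$, bound (3) is smaller when $\delta\ll\kappa\sqrt n$, up to logarithms. This includes the $\chi^2$ penalty with fixed $\nu_0$, $G$ and $L$. For larger $\delta$, the bound of [3] remains better.

Ball-oracle methods [7, 8] treat unpenalized problems over particular sets, and their bounds contain a term $n\varepsilon^{-2/3}$. This term is necessary when $\mathcal Q$ is the whole simplex and the losses are weakly smooth [8]. Appendix B.4 shows that it disappears for every $\mathcal Q$ with bounded $\kappa_{\mathcal Q}$. For $f$-divergence balls, the remaining term in [7] is $\sqrt n/\varepsilon$, which is smaller than ours.

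**Primal-dual saddle point algorithms.** Generic variance reduction [6] estimates the dual gradient by $n\ell_i(w)e_i$. This estimate has mean-square Lipschitz constant $nG$, which again leads to $\sqrt n\cdot nG/\sqrt{\mu\nu}=n\sqrt\delta$ queries. For bilinear problems, [6] does better by also sampling columns of the coupling matrix. The oracle considered here does not provide columns of the Jacobian.

**Origins of the techniques.** Keeping one lower model per loss comes from SDCA and MISO [9, 10], and Appendix C adapts their analysis. Passing to a prior by the minimax theorem and then counting information is familiar from bandit optimization [11]. Lemma 4 is a known form of reverse hypercontractivity [12], which we prove for completeness. Lemma 5 is in the spirit of Marton's coupling [13] and of the covering of spread families by random sets [14]. Conditioning on a Gaussian observation with small mutual information is used in [15]. The outer loop is Catalyst [16].

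## B Convergence Analysis of SCOUT

### B.1 Overview

After two probabilistic lemmas, we analyze one stage of Algorithm 1. We relate the slack to the residuals, bound the number of weighted steps, and bound the number of search steps. Together these show that a stage usually halves the bound on the slack. We then remove the prior, restart and accelerate.

The parameter choices give

$$GA\le1280K/\sqrt n,\qquad 6nGA\,2^{-K}\le10^{-5},\qquad \zeta\le U/100,\qquad N\ge n.\tag{5}$$

There are at most $K$ stages and exactly $K^3$ scales.

### B.2 Technical Lemmas

Let $Y$ have independent, finitely valued coordinates. A *$\rho$-copy* $Y'$ keeps each coordinate of $Y$ with probability $\rho$ and otherwise resamples it, independently across coordinates.

**Lemma 4 (Weak Correlation Bound).** *Let $\rho=1/(6K+6)$. For all $f,g$ with values in $[0,1]$,*

$$\mathbb E[f(Y')g(Y)]\ge\tfrac12\big(\mathbb Ef\cdot\mathbb Eg-2^{-K}\big).$$

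*Proof.* Put $\theta=K/(K+1)$ and $\|f\|_\theta=(\mathbb Ef^\theta)^{1/\theta}$. We first show that all nonnegative $f,g$ satisfy

$$\mathbb E[f(Y')g(Y)]\ge\|f\|_\theta\|g\|_\theta.\tag{6}$$

Consider one coordinate and normalize $\mathbb Ef=\mathbb Eg=1$. Let $H_f=\mathbb E(\sqrt f-1)^2$, and define $H_g$ likewise. For $u\ge0$ and $v\in[0,1]$,

$$(2u+u^2)(2v-v^2)\le4uv+u^2\le3(u^2+v^2).$$

Hence $(f-1)(g-1)\ge-3(\sqrt f-1)^2-3(\sqrt g-1)^2$ pointwise. Therefore

$$\mathbb E[f(Y')g(Y)]=1+\rho\,\mathbb E[(f-1)(g-1)]\ge1-\tfrac{1-\theta}2(H_f+H_g).$$

The weighted AM-GM inequality gives $f^\theta\le(2\theta-1)f+(2-2\theta)\sqrt f$. So $\|f\|_\theta\le\mathbb Ef^\theta\le1-(1-\theta)H_f$, and similarly for $g$. Thus $\|f\|_\theta\|g\|_\theta\le1-(1-\theta)\max\{H_f,H_g\}$, which proves (6) for one coordinate.

For more coordinates, condition on the last pair, apply the induction hypothesis, and then apply the one-coordinate case.

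Finally let $z=\mathbb Ef\cdot\mathbb Eg$ for $[0,1]$-valued $f,g$. The right side of (6) is at least $z^{1+1/K}$, which is at least $z/2$ whenever $z\ge2^{-K}$. ∎

**Lemma 5 (Covering Bound).** *Let $(\mathcal F_t)_{t\le N}$ be a filtration of finite $\sigma$-fields with $\mathcal F_0$ trivial, and let $Z$ be a random vector. For $t<N$, let $\iota_t\in\{0\}\cup[n]$ be $\mathcal F_{t+1}$-measurable, with*

$$\mathbb P(\iota_t=i\mid\mathcal F_t)\le\Lambda/N\quad(i\in[n]),\qquad \mathbb P(\iota_t\ne0\mid\mathcal F_t,Z)\le1/2 .$$

*Let $H$ be the set of nonzero values taken by the $\iota_t$. On an extended probability space there is a set $Y\subseteq[n]$, independent of $Z$, that contains each index independently with probability $1-e^{-4\Lambda}$ and satisfies*

$$\mathbb E|H\setminus Y|\le I(Z;\mathcal F_N),$$

*where $I$ denotes mutual information.*

*Proof.* At step $t$, let $u$ be the law of $\iota_t$ given $\mathcal F_t$, and let $v$ be its law given $(\mathcal F_t,Z)$. Put $\tilde v_i=\min\{v_i,2u_i\}$ for $i\in[n]$. If $\iota_t=i\ne0$, keep this index with probability $\tilde v_i/v_i$, and otherwise drop it.

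We have $(v_i-2u_i)_+\le v_i\ln(v_i/u_i)-v_i+u_i$. So the conditional probability of a drop is at most $\mathrm{KL}(v\Vert u)$. By the chain rule, the expected number of drops is at most

$$\sum_tI(Z;\iota_t\mid\mathcal F_t)\le I(Z;\mathcal F_N).$$

Let $s=\sum_i\tilde v_i\le1/2$ and $\beta=-\ln(1-s)/s\le2$, with $\beta=1$ if $s=0$. Consider a Poisson process on $[0,1]$ in which mark $i$ arrives at rate $\beta\tilde v_i\le4\Lambda/N$. Its first mark is $i$ with probability $\tilde v_i$, and it is empty with probability $1-s$. This is the law of the kept index given $(\mathcal F_t,Z)$.

Using fresh randomness, sample this process conditionally on its first mark being the kept index, or on being empty if no index was kept. Add independent marks to raise every rate to $4\Lambda/N$. Let $Y_t$ be the resulting set of marks.

The sets $Y_0,\dots,Y_{t-1}$ were generated from $(\mathcal F_t,Z)$ and fresh randomness. Given all of these, $Y_t$ therefore has a fixed product law. The set $Y=\bigcup_tY_t$ has the stated law, is independent of $Z$, and contains every kept index. ∎

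### B.3 Proof of Main Result

#### B.3.1 Slack and Residuals

**Lemma 6.** *Initially $\Psi_0\le2n$. At every time $t$, with $\bar q_t=\mathbb E_tq_\star$,*

$$\Psi_t\ge\nu\,\mathbb E_t\|q_\star-\bar q_t\|^2+\bar q_t^\top\big(\mathbb E_t\ell_\star-m_t(x_t)\big),\tag{7}$$

$$\Psi_t+V_t\le\mathbb E_t[q_\star^\top r_t]+\zeta.\tag{8}$$

*Both terms on the right of (7) are nonnegative.*

*Proof.* Initially $m_0$ is affine with Jacobian $J=\nabla\ell(w_0)$. With $q_0=\nabla h(\ell(w_0))$,

$$\Psi_0=\mathbb E[q_\star^\top(\ell_\star-m_0(w_\star))]+\mathbb E[(q_\star-q_0)^\top J(w_\star-x_0)]\le L/2+\delta\le2n .$$

Here we used $\|q_\star-q_0\|\le\sqrt nG/\nu$, $\|J\|\le\sqrt nG$ and $V_0\le1$.

Apply cocoercivity of $\nabla h$ to two independent posterior samples. This gives $\mathbb E_t[(q_\star-\bar q_t)^\top\ell_\star]\ge\nu\,\mathbb E_t\|q_\star-\bar q_t\|^2$, which is (7). Jensen's inequality gives $\mathbb E_t\ell_\star\ge\mathbb E_tm_t(w_\star)\ge m_t(x_t)$.

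Since $w_\star$ minimizes $q_\star^\top\ell+\varphi$ on $\mathcal W$,

$$q_\star^\top(\ell(x_t)-\ell_\star)\ge\varphi(w_\star)-\varphi(x_t)+\tfrac12\|x_t-w_\star\|^2 .$$

The right side has conditional mean $V_t$. Now (8) follows from $\ell(x_t)\le m_t(x_t)+r_t+\zeta\mathbf 1$. ∎

From here through Lemma 10, fix a stage and condition on the history at its start. Restart the clock at $t=0$ and **assume $\Psi_0\le U$**. Pad the stage with idle steps up to time $N$. Write $\Delta_t=\|x_{t+1}-x_t\|$. Since $(x_t)$ is a martingale and $V_0\le1$,

$$\mathbb E\sum_t\Delta_t^2\le1,\qquad \mathbb E\sum_t\Delta_t\le\sqrt N.\tag{9}$$

At a step that queries $i$, let $c'$ be a stored cut attaining $m_{t,i}(x_t)$. Define the *gain*

$$\gamma_t=\big(c_{t,i}(x_{t+1})-c'(x_{t+1})\big)_+ .$$

**Lemma 7.** *We have $\mathbb E\sum_t\bar q_{i_t}\gamma_t\le U$, where the sum is over non-idle steps. Moreover,*

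$$\gamma_t\ge r_{t,i_t}-2G\Delta_t,\qquad \gamma_t\ge\tfrac12(r_{t,i_t}-\zeta)-n\Delta_t^2.\tag{10}$$

*Proof.* For each $j$, a cut active at $x_t$ is affine and $\mathcal F_t$-measurable. Hence

$$\mathbb E_t[m_{t+1,j}(x_{t+1})]\ge m_{t,j}(x_t)+\mathbb E_t[\gamma_t\mathbf 1\{i_t=j\}].$$

Sum over $t$ and over $j$ with weights $\bar q_j$. The first claim follows from $m_N(x_N)\le\mathbb E_N\ell_\star$ and (7).

The bounds (10) are trivial if $r_{t,i_t}=0$. Otherwise $\gamma_t\ge r_{t,i_t}-\|\nabla c_{t,i_t}-\nabla c'\|\Delta_t$. Both bounds then follow from (4), with Young's inequality for the second. ∎

#### B.3.2 Bound on Weighted Steps

**Lemma 8.** *The expected number of weighted steps is $O(n)$.*

*Proof.* Let $\omega_i=\min\{\bar q_i,1/n\}$, so that $\omega_i(\bar q_i+1/n)/2\ge\bar q_i/(2n)$. At a weighted step, (10) and (5) give

$$\mathbb E_t[\omega_{i_t}\gamma_t]\ge\frac U{64n}-\frac\zeta{2n}-\mathbb E_t\Delta_t^2\ge\frac U{100n}-\mathbb E_t\Delta_t^2 .$$

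By Lemma 7 and (9), the expected number of these steps is at most $100n(U+1)/U$. ∎

#### B.3.3 Bound on Search Steps

**Lemma 9.** *The number $T$ of search steps at any fixed scale $(a,b,p)$ satisfies $\mathbb ET\lesssim K^2N^{3/4}n^{1/4}$.*

*Proof.* Call a step at this scale a *hit* if $\hat q_{t,i_t}\ge a$, $r_{t,i_t}\ge b$, and an independent fair coin shows heads. We include the coin in $\mathcal F_{t+1}$. Let $\iota_t=i_t$ at a hit and $\iota_t=0$ at all other steps.

A step at this scale is a hit with conditional probability at least $p/2$. At such a step, each $i$ has $\mathbb P_t(\iota_t=i)\le p/|S_t(a,b,p)|$. The rule for choosing the scale therefore gives, at all times,

$$\mathbb P_t(\iota_t=i)\le\frac\Lambda N,\qquad \Lambda:=\frac{32K^3N\,abp^2}U .$$

Let $H$ be the set of indices that are hit, and let $\pi_i=\mathbb P(i\in H)$. Let $\eta_i$ be the expected number of hits at $i$, and write $\tilde q_i=\min\{q_{\star,i},A\}$. Conditioning on the history just after the first hit at $i$ gives

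$$\eta_i\le(1+\Lambda)\pi_i,\qquad \mathbb E[\tilde q_i\mathbf 1\{i\in H\}]\ge a\pi_i.\tag{11}$$

We will prove

$$\frac{ab}\Lambda\sum_i\eta_i^2\lesssim KU+GA\sqrt N.\tag{12}$$

This implies the lemma. Indeed, $\sum_i\eta_i\ge p\,\mathbb ET/2$, so by Cauchy–Schwarz the left side is at least $U(\mathbb ET)^2/(128K^3Nn)$. By (5) and $U\ge10^{-3}$, the right side is $O(KU\sqrt{N/n})$.

**Case 1: $\Lambda\ge1/2$.** By (11), $a\pi_i\le\bar q_i$. Apply Lemma 7 to the hits alone, with these smaller weights. Together with (9) and (10), this gives

$$U\ge ab\sum_i\pi_i\eta_i-2GA\sqrt N .$$

Since $\pi_i\ge\eta_i/(3\Lambda)$, we obtain (12).

**Case 2: $\Lambda<1/2$.** For each $i$, fix a stored cut $c_i^0$ that is active at $x_0$ when the stage starts. Let $J$ have rows $\nabla c_i^0$, and set $s_i=\ell_i(w_\star)-c_i^0(w_\star)$. Then

$$\ell_\star-m_0(x_0)=s+J(w_\star-x_0),\qquad 0\le s_i\le6G .$$

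The upper bound holds because $\ell_i-c_i^0$ is at most $2G$ at $x_0$ and is $2G$-Lipschitz on $\mathcal B$.

At a hit on $i$ at time $t$, we have $\mathbb E_{t+1}s_i\ge c_{t,i}(x_{t+1})-c_i^0(x_{t+1})\ge b-2G\Delta_t$. Using the first hit of each index and (9), we find numbers $e_i\ge0$ with

$$\mathbb E[s_i\mathbf 1\{i\in H\}]\ge b\pi_i-e_i,\qquad \sum_ie_i\le2G\sqrt N.\tag{13}$$

*Step 1: cover the hits.* Let $Z=w_\star+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector and $\sigma^2=n^{-1/2}$. By data processing and comparison with the law $\mathcal N(x_0,\sigma^2I)$,

$$I(Z;\mathcal F_N)\le I(Z;w_\star)\le\frac{V_0}{2\sigma^2}\le\frac{\sqrt n}2 .$$

The coin ensures the second hypothesis of Lemma 5. Let $Y$ be the set from that lemma, and let $\lambda=1-e^{-4\Lambda}$. Then $\pi_i\le\Lambda\le\lambda\le4\Lambda$, and the numbers $\tau_i=\mathbb P(i\in H\setminus Y)$ sum to at most $\sqrt n/2$. By (11) and (13),

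$$\begin{aligned}X_i&:=\mathbb E[\tilde q_i\mathbf 1\{i\in Y\}]\ge(a\pi_i-A\tau_i)_+,\\ X_i'&:=\mathbb E[s_i\mathbf 1\{i\in Y\}]\ge(b\pi_i-e_i-6G\tau_i)_+ .\end{aligned}$$

Multiply these bounds and use $\pi_i\le\lambda$, $a\le A$ and $b\le2G$:

$$\sum_i\frac{X_iX_i'}\lambda\ge\frac{ab}\lambda\sum_i\pi_i^2-\sum_i(Ae_i+8GA\tau_i)\ge\frac{ab}\lambda\sum_i\pi_i^2-6GA\sqrt N.\tag{14}$$

*Step 2: construct competing weights.* Let $Y'$ be a $\rho$-copy of $Y$, with $\rho$ as in Lemma 4. Draw $q'$ from the conditional law of $q_\star$ given that $Y$ takes the value $Y'$. Use fresh randomness for both draws. Then $q'$ has the law of $q_\star$ and is independent of $Z$.

Let $f_i(Y)=\mathbb E[\tilde q_i\mid Y]/A$ and $g_i(Y)=\mathbb E[s_i\mid Y]/(6G)$. These functions take values in $[0,1]$, and

$$\mathbb E[q_i's_i]\ge6GA\,\mathbb E[f_i(Y')g_i(Y)] .$$

The event $i\in Y\cap Y'$ has probability at least $\rho\lambda$ and is independent of the other coordinates. Given this event, the means of $f_i(Y')$ and $g_i(Y)$ are $X_i/(A\lambda)$ and $X_i'/(6G\lambda)$. Apply Lemma 4 to the other coordinates and sum over $i$:

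$$\mathbb E[q'^\top s]\ge\frac\rho2\Big(\sum_i\frac{X_iX_i'}\lambda-6nGA\,2^{-K}\Big).\tag{15}$$

*Step 3: compare with the optimal weights.* Optimality of $q_\star$ gives

$$q'^\top\ell_\star-\nu D(q'\Vert\mathbf 1/n)\le q_\star^\top\ell_\star-\nu D(q_\star\Vert\mathbf 1/n).$$

Since $q'$ and $q_\star$ have the same law, this implies $\mathbb E[q'^\top(\ell_\star-m_0(x_0))]\le\Psi_0\le U$.

For the linear part, use $\mathbb Ew_\star=x_0$, $\mathbb Eq'=\bar q$, and the independence of $q'$ and $Z$:

$$\mathbb E[q'^\top J(w_\star-x_0)]=\mathbb E[(q'-\bar q)^\top J(w_\star-Z)]\ge-\sqrt{U/\nu}\;\sigma\|J\|_F\ge-\sqrt U .$$

The first inequality uses Cauchy–Schwarz and (7). The second uses $\sigma^2nG^2/\nu\le1$. Therefore

$$\mathbb E[q'^\top s]\le U+\sqrt U.\tag{16}$$

Combine (14), (15) and (16). Since $\lambda\le4\Lambda$, $\pi_i\ge2\eta_i/3$, $1/\rho\lesssim K$ and $U\ge10^{-3}$, we obtain (12). ∎

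#### B.3.4 Progress of a Stage

**Lemma 10 (Progress Bound).** *If $C_0$ is large enough, then with probability at least $1-1/(10K)$ the stage ends with $\Psi_t+V_t\le U/2$.*

*Proof.* By Lemmas 8 and 9, the expected number of non-idle steps is $O(n+K^5N^{3/4}n^{1/4})$. For large $C_0$ this is at most $N/(20K)$. So the stage ends by rule 3, except with probability $1/(20K)$. Suppose it does so at time $t$.

Any $z\in[0,M]$ satisfies

$$z\le2^{-K}M+\sum_{j=1}^K2^{-j}M\,\mathbf 1\{z\ge2^{-j}M\}.$$

Apply this to $\hat q_{t,i}$ and $r_{t,i}$, and group the resulting probabilities dyadically. No scale qualifies for a search step, so

$$\sum_i\mathbb E_t[\tilde q_ir_{t,i}]=\sum_i\mathbb E_t[\hat q_{t,i}r_{t,i}]\le2\sum_{a,b,p}abp\,|S_t(a,b,p)|+6nGA\,2^{-K}\le\frac U{16}+10^{-5}.$$

If $q_{\star,i}>\max\{2\bar q_i,A\}$, then $q_{\star,i}\le4(q_{\star,i}-\bar q_i)^2/A$. So in every case

$$q_{\star,i}\le2\bar q_i+\tilde q_i+4(q_{\star,i}-\bar q_i)^2/A .$$

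The first term contributes at most $U/8$ to $\mathbb E_t[q_\star^\top r_t]$, because no weighted step applies.

The last term contributes at most $(8G/A)\,\mathbb E_t\|q_\star-\bar q\|^2$. By (7), this quantity has mean at most $8GU/(A\nu)=U/(160K)$ at the end of the stage. It is therefore at most $U/8$, except with probability $1/(20K)$.

Outside the two exceptional events, (8) gives $\Psi_t+V_t\le5U/16+2\cdot10^{-5}\le U/2$. ∎

#### B.3.5 Completing the Proof

*Removing the prior.* By Lemmas 6 and 10, Algorithm 1 ends with $V_t\le10^{-3}$ with probability at least $9/10$. By Markov's inequality, $\|x_t-w_\star\|\le1/10$ with probability at least $4/5$. The rounded output is then within $1/8$ of $w_\star$.

For a fixed prior, Algorithm 1 is a mixture of the decision trees of Section 2. So against every prior, some tree wins with probability at least $4/5$. By von Neumann's minimax theorem, one mixture of trees wins with probability at least $4/5$ on every instance in $\mathcal C$. This solves localization with $\tilde O(n)$ queries.

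If the promise $\|w_0-w_\star\|\le R$ is false, the procedure still stops within its budget. If $\mathcal C$ is empty, it returns $w_0$.

*Restarts.* We use the standard boosting argument [17]. Run $O(\log(1/\beta))$ independent localizations. With probability at least $1-\beta$, a majority of the outputs lie within $R/8$ of $w_\star$. Select an output that is within $R/4$ of a majority, or any output if there is none. On this event the selected point is within $3R/8$ of $w_\star$, so we may halve $R$.

Progress can be verified as follows. Let $M=1+\kappa+\delta$, so that $F$ is $\mu M$-smooth on $\mathcal W$. The projected gradient step $\Pi(w)$ with step size $1/(\mu M)$ costs one pass and satisfies

$$F(\Pi(w))-F(w_\star)+\tfrac{\mu M}2\|\Pi(w)-w_\star\|^2\le\tfrac{\mu(M-1)}2\|w-w_\star\|^2.\tag{17}$$

Hence $\Theta(w)=\|w-\Pi(w)\|$ obeys

$$\|w-w_\star\|/(2M)\le\Theta(w)\le2\|w-w_\star\| .$$

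From the current point $w$, set $R=2M\Theta(w)$ and halve it $k=\lceil\log_2(8M)\rceil$ times, with $\beta=1/(2k)$. With probability at least $1/2$, the result $w'$ has $\Theta(w')\le\Theta(w)/2$. Accept $w'$ if so, and otherwise repeat.

After $O(\log(M/\eta))$ accepted attempts, apply (17) once more. For $\kappa\le n$ and $\delta\le\sqrt n$, this almost surely gives a point with

$$F(w)-F(w_\star)\le\eta\,\mu\|w_0-w_\star\|^2,\tag{18}$$

using $\tilde O(n\ln(2/\eta))$ expected queries.

*Acceleration.* For general $\kappa$ and $\delta$, let $\chi=\max\{1,\kappa/n,\delta/\sqrt n\}$ and $\alpha=(1+\chi)^{-1/2}$. We use the following result of [16] for its relative-accuracy criterion (C2).

> Let $F$ be $\mu$-strongly convex on $\mathcal W$, let $y_0=w_0$, and let $\Phi_k(w)=F(w)+\frac{\chi\mu}2\|w-y_{k-1}\|^2$. Suppose $w_k\in\mathcal W$ satisfies $\Phi_k(w_k)-\min_{\mathcal W}\Phi_k\le\frac{\alpha}{2-\alpha}\cdot\frac{\chi\mu}2\|w_k-y_{k-1}\|^2$, and $y_k=w_k+\frac{1-\alpha}{1+\alpha}(w_k-w_{k-1})$. Then $F(w_k)-F(w_\star)\le2(1-\alpha/2)^k\big(F(w_0)-F(w_\star)\big)$.

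Up to a constant, $\Phi_k$ is an objective of our form with condition numbers $\kappa/(1+\chi)\le n$ and $\delta/(1+\chi)\le\sqrt n$. Let $w^\circ$ be its minimizer. Apply (18) to $\Phi_k$ with $\eta=\alpha/32$, starting from the projection of $y_{k-1}$ onto $\mathcal W$. This gives

$$\Phi_k(w_k)-\Phi_k(w^\circ)\le\tfrac{\alpha\chi\mu}{16}\|y_{k-1}-w^\circ\|^2 .$$

Strong convexity then yields $\|w_k-w^\circ\|\le\frac12\|y_{k-1}-w^\circ\|$. So $\|y_{k-1}-w^\circ\|\le2\|w_k-y_{k-1}\|$, and the criterion holds.

There are $O(\sqrt\chi\ln(1/\varepsilon))$ outer iterations, each with $\tilde O(n)$ expected queries. Since $n\sqrt\chi\le n+\sqrt{n\kappa}+n^{3/4}\sqrt\delta$, Theorem 2 follows. ∎

### B.4 Modification for Unregularized Objectives

Suppose $\mu=\nu=0$ and $\mathcal W$ has diameter $R$. Add the regularizers $\frac\mu2\|w-w_0\|^2$ and $\frac\nu2\|q-\mathbf 1/n\|^2$, with $\mu=\varepsilon/(2R^2)$ and $\nu=n\varepsilon/(2\kappa_{\mathcal Q})$.

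Each changes the objective by at most $\varepsilon/4$, because $\|q-\mathbf 1/n\|^2\le\kappa_{\mathcal Q}/n$. The new dual condition number is $\delta=4\kappa_{\mathcal Q}G^2R^2/\varepsilon^2$. For every $\mathcal Q$, Theorem 2 therefore gives additive error $\varepsilon$ with

$$\tilde O\left(n+\sqrt{\frac{nLR^2}\varepsilon}+n^{3/4}\sqrt{\kappa_{\mathcal Q}}\,\frac{GR}\varepsilon\right)$$

expected queries. Here the hidden logarithms also depend on $1/\varepsilon$.

## C A Direct Method for Spectral Risk Measures

We prove Proposition 3 by solving localization with $O(n\log(2n))$ queries whenever $\kappa,\delta\le n$. Appendix B.3.5 then applies with $\chi=\max\{1,\kappa/n,\delta/n\}$. Normalize $\mu=R=1$, so that $L\le n$ and $G^2\le\nu$.

**Algorithm.** Use exact tangents as cuts, starting with those at the given center. At each step, compute the minimizer $x$ of $h(m(\cdot))+\varphi$ on $\mathcal W$, its value $v$, and $q=\nabla h(m(x))$. Draw $i$ with probability $(q_i+1/n)/2$ and store the tangent of $\ell_i$ at $x$.

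**Raising one loss cannot raise another weight.** Let $l'=l+ze_i$ with $z\ge0$, and let $q=\nabla h(l)$ and $q'=\nabla h(l')$. Suppose that $q_j'>q_j$ for some $j\ne i$.

The set $\mathcal Q$ is a base polytope. By the simultaneous exchange property [18], there is $k$ with $q_k'<q_k$ such that $q+\tau(e_j-e_k)$ and $q'-\tau(e_j-e_k)$ lie in $\mathcal Q$ for small $\tau>0$. This exchange changes the sum of the two linear terms by $\tau(l_k'-l_k)\ge0$ and strictly lowers the sum of the two penalties. That contradicts optimality.

**Progress of one step.** Let $l=m(x)$, $r=\ell(x)-l\ge0$, and

$$B_i=h(l+r_ie_i)-h(l)-q_ir_i\ge0 .$$

Add the coordinates of $r$ to $l$ one at a time. The property just proved gives

$$\sum_i(q_ir_i+B_i)\ge h(l+r)-h(l)=F(x)-v\ge F(w_\star)-v.\tag{19}$$

Choose $g_j\in\partial m_j(x)$ so that $\sum_jq_jg_j$ certifies the optimality of $x$. Each $g_j$ averages slopes of active tangents, so $\|g_j\|\le G$ and $\|\nabla\ell_j(x)-g_j\|^2\le2Lr_j$.

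Suppose index $i$ is queried, and let $v^+$ be the new value. Take $q'\in\mathcal Q$ and $a\in[0,q_i']$, and place weight $a$ on the new tangent. Strong convexity gives

$$v^+\ge q'^\top l-\nu D(q'\Vert\mathbf 1/n)+\varphi(x)+ar_i-\frac12\Big\|\sum_j(q_j'-q_j)g_j+a(\nabla\ell_i(x)-g_i)\Big\|^2 .$$

We use two choices.

1. Take $q'=q$ and $a=\frac12\min\{q_i,1/n\}$. Then $v^+-v\ge\frac14\min\{q_i,1/n\}\,r_i$.
2. Let $q^+=\nabla h(l+r_ie_i)$ and $z=q_i^+-q_i$. Then $\|q^+-q\|_1=2z$ and $B_i\ge\nu z^2/2$. Take $q'=q+(q^+-q)/32$ and $a=z/32$. Convexity of $D$ gives $v^+-v\ge B_i/32-G^2z^2/128\ge B_i/64$.

Average the two bounds, take the expectation over $i$, and use (19):

$$\mathbb E[v^+-v]\ge\frac{F(w_\star)-v}{256n}.$$

Evaluating the initial model at the weights $q_\star$ shows that initially $F(w_\star)-v\le(L+L^2)/2\le n^2$. At every step, $\frac12\|x-w_\star\|^2\le F(w_\star)-v$. After $O(n\log(2n))$ steps, Markov's inequality gives $\|x-w_\star\|\le1/8$ with probability at least $4/5$. ∎
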